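# Privacy Amplification for Every Neighbouring Relation: Tight Bounds via Decoys and Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling amplifies differential privacy when any record may be replaced by any other. Under finer neighbouring relations, such as label privacy, geo-indistinguishability and per-attribute privacy, it can require exponentially many samples or fail altogether. We determine when privacy can be amplified under such relations, by any method, and at what cost. The answer is the fractional domination number $\gamma$ of the record universe. Adding a geometric number of decoy records to a subsample divides the privacy parameter of every $m$-record mechanism by $k$, using $O(km\gamma)$ records. No transformation does better, up to constants and a factor of two in the metric defining $\gamma$, even if it can inspect the mechanism. Consequently, a relation admits amplification only if its mechanisms can be upgraded to standard differential privacy. For loss minimization, we show that a local entropy, which can be exponentially smaller, takes the place of $\gamma$.

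## 1 Introduction

Running a $1$-differentially private mechanism on a random $1/k$ fraction of a dataset makes it $O(1/k)$-differentially private. This fact supports the analysis of private stochastic optimization. It also makes the theory robust, since a statistical task that is solvable at one privacy level is solvable at all of them. Balle, Barthe and Gaboardi (2018) gave a general analysis of such statements, and observed that a sampler has to suit the neighbouring relation. They considered two relations: substituting an arbitrary record, and adding or removing one.

Many applications protect only certain changes to a record. Label privacy protects a label and leaves the features public (Chaudhuri and Hsu, 2011). Geo-indistinguishability protects small displacements (Andrés et al., 2013). Per-attribute privacy protects one coordinate at a time (Ghazi et al., 2023), and Blowfish privacy allows any graph of protected changes (He et al., 2014).

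Under these relations a mechanism may reveal which records were sampled, so the usual argument breaks down. Mahloujifar et al. (2025) point out this failure for records with public features. It leaves open whether a different sampler, or a complete redesign of the mechanism, could amplify privacy instead. We answer this question for all such relations at once.

## 2 Problem Statement and Methodology Overview

Records lie in a universe $U$ with a separable metric $\rho$, which may take the value $\infty$. Datasets are tuples, and $\rho(x,x')=\sum_i\rho(x_i,x_i')$. A function $h\ge0$ on tuples is *$\rho$-smooth* if
$$h(x')\ge e^{-\rho(x,x')}h(x)\qquad\text{for all }x,x'.$$
It suffices to check tuples that differ in one record. A mechanism $M$ is *$(\rho,\xi)$-private* if $x\mapsto\Pr[M(x)\in E]+\xi$ is $\rho$-smooth for every event $E$. When $\xi=0$ we say *$\rho$-private*. This is the metric privacy of Chatzikokolakis et al. (2013).

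Given a symmetric relation $\simeq$ on records, let $\rho$ be $\varepsilon$ times its path distance. Then $(\rho,\xi)$-privacy is exactly $(\varepsilon,\delta)$-differential privacy (DP) with respect to $\simeq$, where $\delta=(e^\varepsilon-1)\xi$. *Standard DP* is the case in which all records are related.

The lower bounds need every record to have something to protect. We say $U$ has *secrets at scale* $s\in(0,1]$ if every $u$ has a partner $u^*$ with $s\le\rho(u,u^*)\le2s$. For $\varepsilon\le1$, any relation without isolated records has secrets at scale $\varepsilon$.

**Problem Statement.** Write $M(D^m)$ for the output distribution of $M$ on $m$ independent samples from $D$. Let $n^*(m,k,\beta)$ be the least $n$ with the following property. For every $\rho$-private $M$ on $U^m$, there is a $(\rho/k)$-private $M'$ on $U^n$ such that
$$\mathsf{TV}\big(M'(D^n),M(D^m)\big)\le\beta\qquad\text{for all }D. \tag{1}$$
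Such an $M'$ solves every statistical task that $M$ solves, with failure probability larger by at most $\beta$. It may depend on $M$ in any way.

**Our Contribution.** A finite nonnegative measure $w$ on $U$ *dominates* a record $u$ if $\int e^{-\rho(u,a)}\,dw(a)\ge1$. Define the *domination number*
$$\gamma(\rho)=\inf\{w(U): w\text{ dominates every record}\}.$$
Our main result combines Theorems 5 and 9. If $U$ has secrets at scale $s$, $k\ge2400$ and $0<\beta\le s/1200$, then
$$10^{-6}\,km\,\gamma(\rho/2)\ \le\ n^*(m,k,\beta)\ \le\ m+\lceil km\,\gamma(\rho)/\beta\rceil. \tag{2}$$
The upper bound holds on every universe, for all $k\ge1$ and $\beta\in(0,1)$. It makes one black-box call to $M$, extends to approximate privacy, and also delivers standard $(1/k)$-DP. We have not optimized the constants.

| Relation | Uniform subsampling | All tasks: $\gamma(\rho)$ | Loss minimization |
|---|---|---|---|
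| Substitution | $\Theta(1)$ | at most $e^\varepsilon$ | $O(1)$ |
| Binary label, $N\ge2$ public values | $\infty$ | $2N/(1+e^{-\varepsilon})$ | $O(1)$ |
| $[0,R]^d$ with $\varepsilon\lVert\cdot\rVert_1$ | $\Omega(e^{\varepsilon Rd})$ | $(1+\varepsilon R/2)^d$ | $O(d\log 2k)$ |
| $\{0,1\}^d$, per attribute | $\Omega(e^{\varepsilon d})$ | $(2/(1+e^{-\varepsilon}))^d$ | $O(1+\varepsilon d)$ |

*Table 1: The overhead $n/(km)$, for fixed $\varepsilon\le1$ and fixed accuracy.*

In the classical analysis, a sampled record is hidden by the records that could have been sampled in its place. Under a fine relation, all of these may be far away. We supply substitutes by drawing decoys from a dominating measure. Changing one record then affects a sample with $j$ decoys by an amount that can be charged to samples with $j+1$ decoys. A geometric distribution on $j$ pays every charge at the same rate, and with probability at least $1-\beta$ it uses no decoy at all.

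All proofs are in the appendix.

## 3 Tools: Smooth Functions and Dominating Measures

**Smooth Functions.** We first collect some standard facts. Part (c) is the exponential mechanism of McSherry and Talwar (2007).

**Lemma 1.**

- (a) *Sums, averages and maxima of $\rho$-smooth functions are $\rho$-smooth. So are products of $\rho$-smooth functions of distinct coordinates.*
- (b) *If $h\le1$ is $\rho$-smooth, then outputting $1$ with probability $h/2$, and $0$ otherwise, is $\rho$-private.*
- (c) *Sampling an output in proportion to $(\rho/2)$-smooth weights with a positive finite sum is $\rho$-private.*

**The Exchange Inequality.** The next lemma replaces the distance-compatible couplings of Balle et al. (2018). Its right side vanishes as $u$ approaches $u'$, which lets us amplify privacy at arbitrarily small distances.

**Lemma 2.** *If $h$ is $\rho$-smooth and $w$ dominates $u'$, then for every record $u$ and tuple $y$,*
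$$h(u',y)-h(u,y)\le\big(1-e^{-\rho(u,u')}\big)\int h(a,y)\,dw(a).$$

**The Domination Number.**

**Lemma 3.**

- (a) *If $w\ge0$ and $\int e^{-\rho(u,a)}dw(a)=1$ for all $u$, then $\gamma(\rho)=w(U)$.*
- (b) *If $U$ is finite, there are weights $v_a\ge0$ summing to $\gamma(\rho)$ such that $\sum_av_ae^{-\rho(u,a)}\le1$ for all $u$.*
- (c) *$\gamma(\rho)<\infty$ if and only if $U$ is a finite union of bounded sets.*

In case (a), $\gamma$ is the *magnitude* of the metric space (Leinster, 2013). The same equation defines the tight-constraints mechanisms of ElSalamouny et al. (2014), who use it to study utility and leakage.

Part (a) gives the exact entries in Table 1. For labels and for the cube, take a multiple of the counting measure. For the box, take the product of $d$ copies of $\frac12(\delta_0+\delta_R)+\frac\varepsilon2\,\mathrm{Leb}$.

## 4 Privacy Amplification Bounds

We write $M^S$ for the mechanism that applies $M$ to the output of a sampler $S$.

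**Uniform Subsampling.** The usual sampler has a cost exponential in the diameter.

**Proposition 4.** *Suppose $U$ has secrets at scale $s$ and contains two records at distance $R\in[2s,\infty]$. Let $k\ge10$. If sampling $m$ of $n$ records without replacement makes every $\rho$-private mechanism $(\rho/k)$-private, then $n\ge kme^R/4$.*

**Sampling With Decoys.** Fix measures $w_1,\dots,w_L$, each of positive mass at most $G$, such that every record is dominated by one of them. Given $\beta\in(0,1)$ and $m\le n$, the sampler $S$ acts on $x\in U^n$ as follows.

1. Draw $J\in\mathbb N^L$ with $|J|=\sum_cJ_c\le m$, with probability proportional to $\beta^{|J|}$.
2. For each $c$, draw $J_c$ independent decoys from $w_c/w_c(U)$.
3. Draw $m-|J|$ records of $x$ uniformly without replacement.
4. Output these $m$ items in uniformly random order.

**Theorem 5.** *If $M$ is $(\rho,\xi)$-private, then $M^S$ is $(\rho',\xi)$-private, where*
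$$\rho'=\log\big(1+\eta(1-e^{-\rho})\big)\le\eta\min\{\rho,1\},\qquad \eta=\frac{mG}{\beta(n-m+1)}.$$
*The expected number of decoys is at most $L\beta/(1-\beta)$. If $L=1$, then on every input $S$ is within total variation $\beta$ of uniform sampling without replacement.*

Taking $L=1$ and $G$ close to $\gamma(\rho)$ gives the upper bound in (2). For a relation $\simeq$, put $\eta_0=\eta e^{-\varepsilon}$. The theorem then turns $(\varepsilon,\delta)$-DP into
$$\big(\log(1+\eta_0(e^\varepsilon-1)),\ \eta_0\delta\big)\text{-DP}.$$
So the classical formula holds for every relation with $\gamma(\rho)<\infty$, with an adjusted sampling rate.

Several decoy measures help in minibatch methods, which can tolerate a small fraction $\alpha$ of decoys. Cover $U$ by $L$ balls of radius one, let $w_c$ put mass $e$ on the $c$th centre, and set $\beta=\min\{1/2,\alpha m/(2L)\}$. The expected fraction of decoys is at most $\alpha$, and for $m\le n/2$,
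$$\eta=O\big((m+L/\alpha)/n\big).$$
Batches of size at least $L/\alpha$ thus recover the classical rate $O(m/n)$.

Dummy data has a long history in privacy. Related uses include the privacy blanket for shuffling (Balle et al., 2019) and the dummies that Feldman et al. (2026) use to mask batch sizes. When all distinct records are infinitely far apart, $\gamma=|U|$ and Theorem 5 becomes a result on private sampling. For $m=1$ it recovers the $O(|U|/(\beta\varepsilon'))$ sample bound for $\varepsilon'$-DP of Raskhodnikova et al. (2021). We know of no earlier black-box amplification theorem for general metrics that avoids the dependence in Proposition 4.

**Poisson Subsampling.** Balle et al. (2018) found Poisson sampling incompatible with the substitution relation, because privacy then says nothing about samples of different sizes. Decoys remove this difficulty.

**Theorem 6.** *Let $M$ be $(\rho,\xi)$-private on tuples of each fixed length. Keep each record independently with probability $q<1$. Add decoys as above, with independent counts satisfying $\Pr[J_c=j]=(1-\beta)\beta^j$, and order the result at random. Then the privacy bound of Theorem 5 holds with $\eta=qG/(\beta(1-q))$.*

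**Loss Minimization.** Suppose outputs are judged by a risk $L_D(z)=\mathbb E_{u\sim D}\,\ell(z,u)$, where $\ell$ takes values in $[0,1]$. Fresh data can then validate an output, and only the local geometry of $U$ matters. Define the *local entropy*
$$\lambda_\kappa=\sup\{r\ge0:\text{some set of at least }e^r\text{ records has all pairwise distances in }[4r,\kappa r]\}.$$
For $\kappa\ge16$, volume bounds give $\lambda_\kappa=\Theta(d\log\kappa)$ in any $d$-dimensional normed space, although $\gamma=\infty$ there. On the cube with $\varepsilon\le1$, they give $\lambda_\kappa=\Theta(\varepsilon d)$.

**Theorem 7.** *Let $M$ be $\rho$-private on $U^m$, and let $\ell(z,\cdot)$ be $B$-Lipschitz for every $z$. For $k\ge1$ and $\alpha,\beta\in(0,1)$, there is a $(\rho/k)$-private $M'$ using*
$$n=O\left(\frac{m(1+\lambda_{20k})}{\beta}\Big(\frac{kB}{\alpha}+\frac1{\alpha^2}\Big)\right)$$
*samples such that, for all $D$ and $\tau$,*
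$$\Pr[L_D(M'(D^n))\le\tau+\alpha]\ \ge\ \Pr[L_D(M(D^m))\le\tau]-4\beta.$$

For a relation, the Lipschitz condition always holds with $B=1/\varepsilon$. The construction generates exponentially many candidates and selects one, following Beimel et al. (2013). They run $M$ on a fixed dataset, which is useless when distances are unbounded. We first locate each record privately and then run $M$ on datasets near these locations.

## 5 Lower Bounds

With $\beta=1/4$, Theorem 5 gives standard $\varepsilon'$-DP with $e^{\varepsilon'}\le1+4\gamma(\rho)m/(n-m+1)$ on a finite universe. Among samplers, the coefficient $\gamma(\rho)$ is optimal, with no rescaling of the metric.

**Theorem 8.** *Let $U$ be finite. Let $S$ be any randomized map from $U^n$ to $U^m$ with $\mathsf{TV}(S(D^n),D^m)\le1/4$ for all $D$. If $M^S$ satisfies standard $\varepsilon'$-DP for every $\rho$-private $M$, then*
$$e^{\varepsilon'}\ge1+\lfloor\gamma(\rho)/100\rfloor\,m/n.$$

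The main lower bound allows much more. The new mechanism may be tailored to $M$, may satisfy only approximate privacy, and need only protect the original relation.

**Theorem 9.** *Suppose $U$ has secrets at scale $s$. Let $k\ge2400$, $\beta\le s/1200$ and $\xi\in[0,1]$. Suppose that for every $\rho$-private $M$ on $U^m$ there is a $(\rho/k,\xi)$-private $M'$ on $U^n$ satisfying (1). Then*
$$n\ge10^{-6}\,km\,\min\{\gamma(\rho/2),\,1/\xi\}.$$

The hard distributions have one common record and many rare ones, as in Raskhodnikova et al. (2021). The mechanism names a rare record and gives a hint about its secret. Reproducing that hint at level $\rho/k$ takes about $k$ copies of the record.

For label privacy, and for boxes of fixed dimension, $\gamma(\rho/2)=\Theta(\gamma(\rho))$. At fixed accuracy, (2) is then tight up to a constant factor. For general relations we obtain a dichotomy.

**Corollary 10.** *Let $\simeq$ be a relation without isolated records on a countable universe, and let $\varepsilon\le1$.*

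- (a) *Suppose $\simeq$ has finitely many components, each of finite diameter. Then every $m$-record mechanism that is $\varepsilon$-DP for $\simeq$ can be simulated within $\beta$ under standard $\varepsilon'$-DP, using $m+\lceil m\gamma(\rho)/(\beta\varepsilon')\rceil$ samples.*
- (b) *Otherwise, some one-record mechanism is $\varepsilon$-DP for $\simeq$ but cannot be simulated within $\varepsilon/1200$ under $(\varepsilon/2400)$-DP for $\simeq$, with any number of samples.*

Finally, Theorem 7 is tight when records also carry a public attribute and an attribute protected in the standard way. Let $U^+=\mathbb N\times\mathbb N\times U$. The distance $\rho^+$ between $(f,g,u)$ and $(f',g',u')$ is $\infty$ if $f\ne f'$, and $\mathbf 1[g\ne g']+\rho(u,u')$ otherwise. Below, $\lambda$ is computed on $U$.

**Theorem 11.** *Let $5\le r<\lambda_{k/8}$. There are a $1$-Lipschitz loss on $U^+$ and a family of distributions with the following properties. A $\rho^+$-private mechanism with $m$ samples achieves risk at most $1/4$ with probability at least $0.9$ on each of them. Any $(\rho^+/k)$-private mechanism that achieves risk at most $1/2$ with probability at least $1/2$ on each of them needs more than $kmr/20$ samples.*

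*Conversely, for constant $\alpha,\beta,B$, Theorem 7 holds on $U^+$ with $O(km(1+\lambda_{40k}))$ samples.*

For example, when $U=\mathbb R^d$ and $k$ is large, the optimal cost for loss minimization on $U^+$ is $\Theta(kmd\log k)$.

## 6 Conclusions

The cost of amplifying privacy is determined by the geometry of the neighbouring relation. It is governed by the domination number for general tasks, and by local entropy for loss minimization.

Some gaps remain. The two sides of (2) differ by a factor of two in the metric, which changes the exponent in high dimension, and they do not settle the dependence on $\beta$. Our results for loss minimization cover only pure privacy, and the construction in Theorem 7 takes exponential time.

## A Proofs from Section 3

We repeatedly use the following form of smoothness. If $t=\rho(x,x')$, then
$$h(x)-h(x')\le(1-e^{-t})\,h(x). \tag{3}$$

**Proof of Lemma 1.** Part (a) follows from the definition. In (b), the function $h/2$ is smooth. For $g=1-h/2\ge1/2$, inequality (3) gives
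$$g(x)-g(x')\le(1-e^{-t})/2\le(1-e^{-t})g(x),$$
so $g$ is smooth too. In (c), each weight and the sum of the weights change by a factor of at most $e^{t/2}$. ∎

**Proof of Lemma 2.** By (3), the left side is at most $(1-e^{-\rho(u,u')})h(u',y)$. By smoothness and domination,
$$\int h(a,y)\,dw(a)\ge h(u',y)\int e^{-\rho(u',a)}dw(a)\ge h(u',y).\qquad∎$$

**Proof of Lemma 3.** (a) If $w'$ dominates every record, then
$$w'(U)=\iint e^{-\rho(u,a)}\,dw(a)\,dw'(u)\ge w(U).$$

(b) This is linear programming duality.

(c) If finitely many balls of radius $r$ cover $U$, put mass $e^r$ on each centre. Conversely, suppose $w$ has mass $G$ and dominates every record. Let $r=\log(2G)$. For every $u$ we have $1\le w(B(u,r))+Ge^{-r}$, so $w(B(u,r))\ge1/2$. Hence at most $2G$ records can be pairwise more than $2r$ apart. The balls of radius $2r$ around a maximal such set cover $U$. ∎

## B Proofs from Section 4

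**Proof of Proposition 4.** Let $\rho(u_0,u)=R$, $t=\rho(u,u^*)\le2$ and $q=m/n$. Apply Lemma 1(b) to $h(y)=\max_je^{-\rho(u,y_j)}$.

On the dataset $(u_0,\dots,u_0,u)$, the mean of $h$ over subsamples is $q+(1-q)e^{-R}$. Replacing $u$ by $u^*$ lowers it by $q(1-e^{-t})\ge0.4qt$. By (3), privacy at level $\rho/k$ requires
$$0.4qt\le(t/k)(q+e^{-R}).$$
Thus $e^{-R}\ge q(0.4k-1)\ge qk/4$. ∎

**Proof of Theorem 5.** The function $\rho'$ is a metric, because it is a concave increasing function of $\rho$ that vanishes at zero.

Fix an event $E$. Let $h(y)$ be the average of $\Pr[M(y)\in E]+\xi$ over all orderings of $y$. This function is symmetric and $\rho$-smooth. Let $p_J$ be the probability of $J$, and put $A_J(x)=\mathbb E[h(S(x))\mid J]$. Then
$$\Psi(x):=\Pr[M^S(x)\in E]+\xi=\sum_Jp_JA_J(x).$$
Let $x,x'$ differ only in position $i$, where they hold $u,u'$. Put $\theta=1-e^{-\rho(u,u')}$. Choose $c$ such that $w_c$ dominates $u'$, and let $e_c$ be the corresponding unit vector.

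If $|J|=m$, then $A_J(x')=A_J(x)$. Otherwise let $r=m-|J|\ge1$. Position $i$ is selected with probability $r/n$. In that case the rest of the sample, $Y$, consists of the decoys specified by $J$ and $r-1$ records from the other positions. Let $a\sim w_c/w_c(U)$ be independent of $Y$. By Lemma 2,
$$A_J(x')-A_J(x)=\frac rn\,\mathbb E[h(u',Y)-h(u,Y)]\le\frac rn\,\theta G\,\mathbb E\,h(a,Y).$$

Up to order, $(a,Y)$ is distributed as $S(x)$ given that the counts are $J+e_c$ and position $i$ is not selected. Given these counts, position $i$ is missed with probability $(n-r+1)/n$. Since $h\ge0$,
$$\mathbb E\,h(a,Y)\le\frac n{n-r+1}\,A_{J+e_c}(x).$$
Now use $r/(n-r+1)\le m/(n-m+1)$ and $p_J=p_{J+e_c}/\beta$ to obtain
$$\Psi(x')-\Psi(x)\le\eta\theta\sum_{|J|<m}p_{J+e_c}A_{J+e_c}(x)\le\eta\theta\,\Psi(x).$$
This holds for every ordered pair $x,x'$, which proves the privacy claim.

The vector $J$ consists of independent geometric variables of mean $\beta/(1-\beta)$, conditioned on their sum being at most $m$. The conditioning can only lower the expected sum. If $L=1$, then $p_0\ge1-\beta$, and on the event $J=0$ the sampler is uniform sampling without replacement. ∎

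**Proof of Theorem 6.** Keep the notation above. Let $B_J$ be the mean of $h$ given the counts $J$ and given that position $i$ is not selected. Lemma 2 gives
$$\Psi(x')-\Psi(x)\le q\theta G\sum_Jp_JB_{J+e_c}\le\frac{q\theta G}{\beta}\sum_Jp_JB_J\le\frac{q\theta G}{\beta(1-q)}\Psi(x).$$
Smoothness was applied only to tuples of equal length. ∎

**Proof of Theorem 7.** Let $\kappa=20k$ and $r_0=1+\lambda_\kappa$, which we may assume finite. Let $\mathcal N$ be a maximal set of records with pairwise distances at least $4r_0$. Every record $u$ is within $4r_0$ of some $u^\circ\in\mathcal N$.

*Growth of the net.* Put $V(t)=\sup_u|\mathcal N\cap B(u,t)|$. We claim that
$$V(t)\le\exp(r_0+4t/\kappa).$$
For $t\le\kappa r_0/2$, the definition of $\lambda_\kappa$ gives $V(t)\le e^{r_0}$. For larger $t$, apply the definition with $r=2t/\kappa$. A maximal $4r$-separated subset of $B(u,t)$ has fewer than $e^r$ points, so
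$$V(t)\le e^{2t/\kappa}\,V(8t/\kappa).$$
Since $8/\kappa\le1/2$, the claim follows by iteration. Consequently,
$$\sum_{a\in\mathcal N}e^{-\rho(u,a)/(4k)}\le\int_0^\infty\frac{e^{-t/(4k)}}{4k}\,V(t)\,dt\le5e^{r_0}. \tag{4}$$

*Locating a record.* Let $K(u)$ choose $a\in\mathcal N$ with probability proportional to $e^{-\rho(u,a)/(2k)}$. The normalizing constant lies in $[e^{-2r_0},5e^{r_0}]$, and $K$ is $(\rho/k)$-private by Lemma 1(c). Jensen's inequality and (4) give
$$\mathbb E_{a\sim K(u)}\,\frac{\rho(u,a)}{2k}\le2\log\mathbb E\,e^{\rho(u,a)/(4k)}\le6r_0+2\log5.$$
Define $c(u,a)=-\log\mathbb E_{b\sim K(a)}e^{-\rho(u,b)}\ge0$. Keeping only the term $b=u^\circ$ shows that
$$c(u,a)\le\rho(u,a)/(2k)+7r_0+\log5.$$
Hence $\mathbb E_{a\sim K(u)}c(u,a)\le18r_0$.

*The mechanism.* For the first $m$ records $x=(x_1,\dots,x_m)$, draw $a_i\sim K(x_i)$ once. Generate $T=\lceil e^{18mr_0/\beta}/\beta^2\rceil$ candidates independently. Each is obtained by drawing $b_i\sim K(a_i)$ for all $i$ and running $M(b_1,\dots,b_m)$.

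Use $n'$ further records to select a candidate $z$, with probability proportional to $\exp(-\sum_j\ell(z,x_{m+j})/(2kB))$. Each record is used in exactly one $(\rho/k)$-private step, so $M'$ is $(\rho/k)$-private.

*Accuracy.* Let $E=\{z:L_D(z)\le\tau\}$ and $p(x)=\Pr[M(x)\in E]$. Given $x$ and the $a_i$, privacy of $M$ implies that each candidate lies in $E$ with probability at least
$$\exp\Big(-\sum_ic(x_i,a_i)\Big)\,p(x).$$
By Markov's inequality, the sum exceeds $18mr_0/\beta$ with probability at most $\beta$. Also $\Pr[p(x)\ge\beta]\ge\mathbb E\,p(x)-\beta$. When the sum is at most $18mr_0/\beta$ and $p(x)\ge\beta$, all candidates miss $E$ with probability at most $e^{-1/\beta}\le\beta$. So some candidate lies in $E$ with probability at least $\mathbb E\,p(x)-3\beta$.

Take $n'=O(\log(2T/\beta)(kB/\alpha+1/\alpha^2))$. By Hoeffding's inequality, all empirical risks are within $\alpha/3$ of the true risks, except with probability $\beta/2$. The selected candidate exceeds the least empirical risk by more than $\alpha/3$ with probability at most $Te^{-n'\alpha/(6kB)}\le\beta/2$. ∎

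## C Proofs from Section 5

**Proof of Theorem 8.** Write $\gamma=\gamma(\rho)$ and assume $N=\lfloor\gamma/100\rfloor\ge1$. Take $v$ from Lemma 3(b) and fix $u_0\in U$. Put $\varphi(u)=e^{-\min\{\rho(u_0,u),1\}}$ and
$$h_a(y)=\max_j\Big(e^{-\rho(a,y_j)}\prod_{l\ne j}\varphi(y_l)\Big).$$
By Lemma 1 and the hypothesis on $S$, the function $H_a(x)=\mathbb E\,h_a(S(x))$ changes by a factor of at most $e^{\varepsilon'}$ when one record is replaced.

Let $F$ be the set of indices $j$ with $\rho(u_0,y_j)\ge1$. Then
$$h_a(y)\le e^{1-\rho(a,u_0)}+e^{1-|F|}\sum_{j\in F}e^{-\rho(a,y_j)}.$$
So $\sum_av_ah_a(y)\le e+|F|e^{1-|F|}<4$ for every $y$. It follows that $\sum_av_aH_a(x)\le4$ for every $x$.

Draw $a_1,\dots,a_N$ independently from $v/\gamma$, and let
$$D=\Big(1-\frac1m\Big)\delta_{u_0}+\frac1{mN}\sum_i\delta_{a_i}.$$
Under $D^m$, exactly one coordinate comes from the second part with probability at least $1/e$. In that case $\sum_ih_{a_i}(y)\ge1$. Hence $\mathbb E\sum_iH_{a_i}(x)\ge1/e-1/4$ for $x\sim D^n$.

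Let $K_i\sim\mathrm{Bin}(n,1/(mN))$ count the records drawn from component $i$. Let $x^{(i)}$ replace these records by $u_0$. The pair $(K_i,x^{(i)})$ is independent of $a_i$, so
$$\mathbb E\,H_{a_i}(x)\le\mathbb E\big[e^{\varepsilon'K_i}H_{a_i}(x^{(i)})\big]\le\frac4\gamma\exp\Big(\frac{n(e^{\varepsilon'}-1)}{mN}\Big).$$
Summing over $i$ shows that the exponential is at least $25(1/e-1/4)>e$. Thus $n(e^{\varepsilon'}-1)\ge mN$. ∎

**Proof of Theorem 9.**

*Step 1: $n\ge km/25$.* Fix $u$. Let $D_0=\delta_u$ and $D_1=(1-1/m)\delta_u+\delta_{u^*}/m$. Apply Lemma 1(b) to $h(y)=\max_je^{-\rho(u^*,y_j)}$. The probabilities of output $1$ under $D_0^m$ and $D_1^m$ differ by at least $(1-1/e)(1-e^{-s})/2\ge s/6$.

Samples from $D_0^n$ and $D_1^n$ are at expected distance at most $2sn/m$. By (3), the corresponding difference for $M'$ is at most $(1+\xi)\,2sn/(km)$. So $s/6-2\beta\le4sn/(km)$, which gives $n\ge km/25$.

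This proves the theorem when $\min\{\gamma(\rho/2),1/\xi\}<400$. Otherwise, fix any finite $\Gamma$ between $400$ and this minimum. We show that $n\ge10^{-6}km\Gamma$.

*Step 2: well-separated records.* Choose $\lceil\Gamma/40\rceil$ records one at a time, so that each new record $a$ satisfies $\sum_be^{-\rho(a,b)/2}<1/40$, where $b$ ranges over the earlier ones. This is possible because $40\sum_b\delta_b$ has mass less than $\gamma(\rho/2)$, and so fails to dominate some record in the metric $\rho/2$.

Among the chosen records, the sums $\sum_{b\ne a}e^{-\rho(a,b)/2}$ average at most $1/20$. At least half are therefore at most $1/10$. We obtain records $a_0,\dots,a_N$ with $\Gamma/100\le N\le\Gamma$ and
$$\sum_{j\ne i}e^{-\rho(a_i,a_j)/2}\le\frac1{10}\qquad\text{for all }i. \tag{5}$$
In particular, their pairwise distances exceed $4$. For $i\ge1$, put $b_{i,+}=a_i$ and $b_{i,-}=a_i^*$. These records are distinct from one another and from $a_0$.

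*Step 3: the mechanism and the distributions.* On input $y$, let $M$ output $\bot$ with weight $1$, and $(i,\sigma)$ with weight $\max_je^{-\rho(b_{i,\sigma},y_j)/2}$. It is $\rho$-private by Lemma 1.

Draw signs $\sigma_i\in\{\pm1\}$ and multiplicities $t_i\in\{1,2\}$ independently and uniformly. Let $q=1/(4mN)$. The distribution $D$ puts mass $t_iq$ on $b_{i,\sigma_i}$, and its remaining mass on $a_0$. The latter is at least $1-1/(2m)$.

Give the output $(i,\sigma)$ the score $\sigma\sigma_i\mathbf 1[t_i=1]$, and give $\bot$ the score $0$. The indicator will prevent $M'$ from gaining by selecting unusually frequent records. All expectations below include the choice of $D$.

*Step 4: the score of $M$.* Condition on the multiplicities and on $y\sim D^m$. If pair $i$ is absent from $y$, then $\sigma_i$ is still uniform, and the pair contributes zero in expectation. If it is present, then $(i,\sigma_i)$ has the largest possible weight, so the contribution is nonnegative.

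With probability at least $m\cdot(Nq/2)\cdot(1/2)=1/16$, exactly one coordinate of $y$ differs from $a_0$, and it belongs to a pair $i$ with $t_i=1$. In that case $(i,\sigma_i)$ has weight $1$, while $(i,-\sigma_i)$ has weight at most $e^{-s/2}\le1-s/3$. By (5) and the triangle inequality, the total weight is at most $3+2(e^2+e)/10<6$.

The expected score of $M$ is therefore at least $s/288$. By (1), the expected score of $M'$ is at least $s/288-2\beta\ge s/600$.

*Step 5: the score of $M'$.* Let $x\sim D^n$ and $\mu=nq$. Let $K_i$ count the records of $x$ from pair $i$, and let $x^{(i)}$ replace each of them by the other member of the pair. Write $p_{i,\sigma}(x)=\Pr[M'(x)=(i,\sigma)]$ and $p_i=p_{i,+}+p_{i,-}$.

Flipping $\sigma_i$ and replacing $x$ by $x^{(i)}$ preserves the joint distribution. So the expected score equals
$$\sum_i\mathbb E\Big[\mathbf 1[t_i=1]\big(p_{i,\sigma_i}(x)-p_{i,\sigma_i}(x^{(i)})\big)\Big].$$
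Since $\rho(x,x^{(i)})\le2sK_i$, inequality (3) bounds this by
$$\frac{2s}k\sum_i\mathbb E\big[\mathbf 1[t_i=1]\,K_i\,(p_i(x)+\xi)\big]. \tag{6}$$
The terms containing $\xi$ contribute at most $\xi N\mu\le\mu$ to the sum.

For the other terms, fix all signs and all multiplicities except $t_i$. The ratio of the likelihood of $x$ under $t_i=1$ to that under $t_i=2$ is at most
$$2^{-K_i}(1+2q)^n\le2^{3\mu-K_i},$$
because $a_0$ always has mass at least $1/2$. Hence
$$K_i\Pr[t_i=1\mid x]\le K_i\min\{1,2^{3\mu-K_i}\}\le3\mu+1.$$
Since $\sum_ip_i(x)\le1$, the quantity (6) is at most $(2s/k)(4\mu+1)$.

Comparing with Step 4 gives $4\mu+1\ge k/1200$, and so $\mu\ge k/9600$. Therefore $n=4mN\mu\ge km\Gamma/240000$. ∎

**Proof of Corollary 10.** Part (a) follows from Lemma 3(c) and Theorem 5.

In part (b), $U$ is not a finite union of bounded sets. We can therefore choose an infinite sequence $a_0,a_1,\dots$ with $e^{-\rho(a_i,a_j)/2}\le1/(20j2^j)$ whenever $i<j$. This sequence satisfies (5).

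Define $M$ as in Step 3 above, with $m=1$ and infinitely many pairs. Its weights have a finite sum on every input, by (5) and the triangle inequality. For any $N$, apply Steps 4 and 5 with $s=\varepsilon$ and $\xi=0$, using distributions on the first $N$ pairs and giving all other outputs score zero. This yields $n\ge kN/2400=N$. The same $M$ works for every $N$, so no finite $n$ suffices. ∎

**Proof of Theorem 11.** Increasing $r$ if necessary, choose $A\subseteq U$ with $|A|=\lceil e^r\rceil$ and pairwise distances in $[4r,kr/8]$. Let $P=\lceil100(m+kmr)^2\rceil$. For each table $g:[P]\to A$, encoded as an integer, let $D_g$ be the distribution of $(f,g,g(f))$ for uniform $f\in[P]$.

An output is a list of $m$ pairs $(f_j,z_j)\in[P]\times A$ with distinct $f_j$. Its loss on a record with table $g$ is the fraction of $j$ for which $z_j\ne g(f_j)$. Its loss on a record without a valid table is $1$. This loss depends only on the second attribute, so it is $1$-Lipschitz.

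*The learner.* For each record $(f,g,u)$, report $f$ together with a point $z\in A$ drawn in proportion to $e^{-\rho(u,z)/2}$. Use a fixed $z$ if all these weights vanish. Output a fixed list if the public attributes are not distinct elements of $[P]$.

This mechanism is $\rho^+$-private. Under $D_g$, each report is wrong with probability at most $(|A|-1)e^{-2r}\le e^{-5}$, and the public attributes collide with probability at most $0.01$. Markov's inequality gives the claimed accuracy.

*The lower bound.* Let $M'$ be $(\rho^+/k)$-private on $n\le kmr/20$ records, and draw $g$ uniformly. The $n$ public attributes are distinct except with probability $0.01$. Condition on any distinct values for them.

Replace the second attribute of every record by a constant. This changes the probability of any set of outputs by a factor of at most $e^{n/k}$. In the modified experiment, changing one entry of $g$ moves at most one record, by at most $kr/8$. So, given the output and all other entries, an entry of $g$ takes any particular value with probability at most $e^{r/8}/|A|\le e^{-7r/8}$.

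By the chain rule and a union bound, at least half of the reported entries are correct with probability at most $2^me^{-7rm/16}\le e^{-rm/4}$. The success probability in the original experiment is thus at most
$$0.01+e^{n/k-rm/4}\le0.01+e^{-1}<1/2.$$

*The upper bound.* Suppose a subset of $U^+$ has pairwise distances in $[4r,\kappa r]$, where $r\ge1/2$. Its projection to $U$ is injective and has pairwise distances in $[4r',2\kappa r']$, where $r'=r-1/4$. So the local entropy of $U^+$ at $\kappa$ is at most $\lambda_{2\kappa}+1/2$. Now apply Theorem 7. ∎
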